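# Maximum Likelihood Estimation Can Be Harder than MAP Estimation and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in Gaussian graphical models, maximum-likelihood (ML) estimation can be harder than its Bayesian counterparts. Suppose the mean depends on one unknown coefficient with a Gaussian prior, and the precision matrix has the standard G-Wishart prior. Then maximum-a-posteriori (MAP) estimation and approximate posterior sampling take polynomial time for every graph and every data set. ML estimation in the same model is NP-hard, even with small integer data and a large additive error. It remains hard, under randomized reductions, on data drawn from the model, when there are fewer observations than variables and the true precision matrix is ill-conditioned.

When the mean is known, ML estimation is convex, yet the separation becomes unconditional. There are bounded-degree instances on which the estimate exists but every approximate solution takes exponentially many bits to write in binary. In this setting, deciding whether the estimate exists is polynomial-time equivalent to exact semidefinite feasibility.

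**Keywords:** Hardness, sampling, Gaussian graphical models, semidefinite programming

## 1. Introduction

A probabilistic model can be fit by maximizing the likelihood, by maximizing a posterior density, or by drawing from the posterior. Tosh and Dasgupta (2019) asked how the computational costs of these three tasks compare. They reduced ML estimation to each of the other two by duplicating the data until the likelihood overwhelms the prior.

Their reductions come with a promise: the prior must give at least inverse-exponential weight to the vicinity of the ML estimate. They point out that duplication can fail without this promise, and they verify it for hard instances of topic modeling and Gaussian mixtures. This leaves open whether the promise reflects a limitation of duplication or a fact about inference. If both Bayesian tasks are tractable on all data sets under a standard prior, must ML estimation be tractable too?

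We show that the answer is no, in one of the most widely used models in statistics. In Gaussian graphical models with their usual prior, both Bayesian tasks take polynomial time and ML estimation is intractable. So no other reduction can remove the promise either.

### 1.1. Numerical precision

We use the bit model, with rational inputs and outputs written in binary. ML and MAP estimation allow an additive error $1/b$ in the log of the objective, where $b$ is given in unary.

There are two ways in which such a problem can be intractable. Short approximate solutions may be hard to find, or they may not exist. Both occur here. In our NP-hard instances, solutions of polynomial length exist, and even the optimal *value* is hard to approximate. In our convex instances, no solution of polynomial length exists.

### 1.2. Overview of results

The model is $\mathcal N(\mu a,K^{-1})$. Here $a$ is a known binary covariate vector, $\mu$ is an unknown scalar, and the precision matrix $K$ has the zero pattern of a known graph on $d$ vertices. There are $n$ observations.

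In Section 3, we show that MAP estimation and approximate sampling take polynomial time when $\mu$ has a Gaussian prior and $K$ has a G-Wishart prior (Theorem 1).

In Section 4, we show that ML estimation is NP-hard, even with additive error $\Omega(nd^2)$ and data entries in $\{-4,\dots,4\}$ (Theorem 6). We then extend the hardness, under randomized reductions, to data drawn from the model (Theorem 7). That extension uses $n<d$ and a true precision matrix with exponentially large entries.

In Section 5, we turn to the classical case of a known mean. We give graphs of degree at most 14 on which every approximate ML solution takes $2^{\Omega(d)}$ bits (Theorem 8). We also show that deciding whether the ML estimate exists is equivalent to semidefinite feasibility (Theorem 9).

All of our hard instances have a singular sample second-moment matrix. We make no hardness claim for well-conditioned data.

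### 1.3. Methodology

With $n$ observations, any variable can be regressed exactly on $n$ linearly independent others. The likelihood then rewards making the precision of this regression as large as possible. The only thing that holds these precisions back is that their contributions to $K$ must cancel on the non-edges of the graph. Each non-edge is therefore a linear equation in the precisions, and the likelihood is large when these equations nearly have a nonzero nonnegative solution.

We can program the equations. When they depend on $\mu$, the digits of this one number can encode a truth assignment. When they do not, they can still express an arbitrary semidefinite program. In either case the computation happens at exponentially fine scales. The G-Wishart prior adds the identity to the sample second-moment matrix, which erases those scales.

### 1.4. Related work, including connection with semidefinite programming

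Ma et al. (2019) and Talwar (2019) give classes of objective functions for which sampling is easier than optimization. Their efficient samplers need a bound on the amount of non-convexity, and duplicating the data destroys such a bound. Our algorithms apply to every data set, duplicated or not.

Gaussian graphical models go back to Dempster (1972). With a known mean, ML estimation is a determinant maximization problem, commonly treated by convex programming (Vandenberghe et al., 1998). The estimate exists exactly when a certain partial matrix has a positive definite completion (Dempster, 1972; Grone et al., 1984). Buhl (1993), Uhler (2012) and Bernstein et al. (2024) study existence from few observations, and the matrices we build are approximate versions of the positive semidefinite stresses in the last of these works. Laurent (2001) discusses the complexity of semidefinite completion and gives tractable cases. We know of no earlier proof that the existence problem captures general semidefinite feasibility.

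Several ingredients are borrowed. The repeated-squaring program in Section 5 is due to Khachiyan (see Ramana, 1997), and O'Donnell (2017) used the same phenomenon to obtain sum-of-squares proofs of exponential bit length. The encoding of many Boolean choices in one non-convex parameter follows Pardalos and Vavasis (1991) and Matsui (1996). Our algorithms apply standard log-concave methods on a one-dimensional grid. Tolbert (2026) likewise treats a posterior whose non-log-concavity is confined to one scalar, in matrix completion.

## 2. Preliminaries and definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $e_v$ for a coordinate vector. Logarithms are natural.

### 2.1. Maximum likelihood estimation

Let $G$ be a graph on $d$ vertices and let $a\in\{0,1\}^d$. Let $\mathcal K_G$ be the set of positive definite matrices $K$ with $K_{uv}=0$ whenever $u\ne v$ are non-adjacent. The data form an $n\times d$ matrix $X$ with columns $X_v$. With $R=R_\mu=X-\mu\mathbf 1a^\top$, the log-likelihood is, up to a constant,

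$$LL(\mu,K)=\frac n2\log\det K-\frac12\operatorname{tr}(KR^\top R).$$

Let $LL^*$ be its supremum over $\mathbb R\times\mathcal K_G$. The ML estimate *exists* if the supremum is attained.

> GRAPHICAL MODEL ML ESTIMATION: GGM-MLE
> *Input*: $G$, $a$ and $X$ for which the ML estimate exists; $b$ in unary.
> *Output*: $(\mu,K)\in\mathbb R\times\mathcal K_G$ with $LL(\mu,K)\ge LL^*-1/b$.

It is convenient to remove the scale of $K$. Call $K\in\mathcal K_G$ *normalized* for $\mu$ if $\operatorname{tr}(KR^\top R)\le1$, and let $f(\mu)$ be the supremum of $\log\det K$ over normalized $K$. Optimizing the scale gives

$$\sup_K LL(\mu,K)=\frac n2f(\mu)+\frac{nd}2(\log (nd)-1).\tag{1}$$

### 2.2. The Bayesian problems

Fix a rational $\delta>2$. Under the prior, $\mu\sim\mathcal N(0,1)$. Independently, $K$ has the G-Wishart density proportional to $(\det K)^{(\delta-2)/2}e^{-\operatorname{tr}K/2}$ on $\mathcal K_G$ (Roverato, 2002). Let $q_X$ be the posterior density.

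> GRAPHICAL MODEL MAP ESTIMATION: GGM-MAP
> *Input*: $G$, $a$, $X$; $b$ in unary.
> *Output*: $(\mu,K)$ with $\log q_X(\mu,K)\ge\sup\log q_X-1/b$.

> GRAPHICAL MODEL POSTERIOR SAMPLING: GGM-SAMPLING
> *Input*: $G$, $a$, $X$; $b$ in unary.
> *Output*: A draw from a law within Wasserstein distance $1/b$ of the posterior.

The Wasserstein distance may have any fixed order. The underlying metric is Euclidean distance truncated at 1, one of the choices proposed by Tosh and Dasgupta (2019).

## 3. MAP estimation and approximate sampling are easy

**Theorem 1** *For all graphs, binary covariate vectors and rational data,* GGM-MAP *can be solved in deterministic polynomial time and* GGM-SAMPLING *in randomized polynomial time.*

For fixed $\mu$, the posterior is log-concave in $K$. The prior makes the dependence on $\mu$ Lipschitz, with a constant that does not depend on the entries of $X$, so a polynomial grid over $\mu$ suffices. Appendix A gives the details.

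## 4. ML estimation is NP-hard

### 4.1. Non-edges as equations

A *port system* is an instance whose vertices are split into three sets $U$, $W$ and $S$, as follows.

- The set $U$ consists of $n$ *ports*. The matrix $X_U$ is invertible, and $a=0$ on $U$. All pairs of ports are adjacent except for a specified set $\mathcal M$ of *missing pairs*.
- The set $W$ is partitioned into *blocks*. Two vertices of $W$ are adjacent exactly when they share a block. Every vertex of $W$ is adjacent to every port.
- The vertices of $S$ are isolated.

Let $C=C_\mu=X_U^{-1}R_W$ be the matrix of exact regression coefficients of $W$ on the ports. Let $Y$ be the $d\times|W|$ matrix equal to $-C$ on the rows $U$, to $I$ on the rows $W$, and to zero on the rows $S$. Then $RY=0$.

A *weight* is a positive semidefinite matrix $\Lambda$ on $W$ that is block diagonal. Its *defect* is

$$\operatorname{def}(\Lambda)=\max_{\{u,v\}\in\mathcal M}|(C\Lambda C^\top)_{uv}|.$$

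The next two lemmas relate large likelihood to large weights of small defect.

**Lemma 2** *If $\Lambda$ is a weight with $\operatorname{def}(\Lambda)\le1$, then*

$$f(\mu)\ge\log\det(I+\Lambda)-d\log\big((2n+1)\|R\|_F^2\big).$$

**Proof** Let $N$ agree with $Y\Lambda Y^\top$ on the missing pairs and be zero elsewhere, so $\|N\|\le n$. The matrix $K=Y\Lambda Y^\top-N+(n+1)I$ lies in $\mathcal K_G$. Since $Y^\top Y\succeq I$,

$$\det K\ge\det(I+Y\Lambda Y^\top)\ge\det(I+\Lambda).$$

Since $RY=0$, we have $\operatorname{tr}(KR^\top R)\le(2n+1)\|R\|_F^2$. Now rescale $K$. ■

**Lemma 3** *Let $Q\ge\|X_U^{-1}\|$, let $K$ be normalized, and put $\Lambda=K_{WW}$. Then $K_{vv}\le\|R_v\|^{-2}$ for $v\in S$, and*

$$\operatorname{def}(\Lambda)\le Q^2+2Q\|C\|\,\|\Lambda\|^{1/2}.$$

*The restriction $K'$ of $K$ to $U\cup W$ satisfies $\det K'\le Q^{2n}\det\Lambda$ and $\|K'\|\le2Q^2+2(1+\|C\|^2)\|\Lambda\|$.*

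**Proof** The trace $\operatorname{tr}(KR^\top R)$ is a sum of nonnegative contributions from $K'$ and from the isolated vertices. This gives the first claim.

Put $M=-K_{UW}\Lambda^{-1}$, $P=K_{UU}-M\Lambda M^\top\succ0$ and $E=(M-C)\Lambda^{1/2}$. The contribution of $K'$ to the trace is $\|X_UP^{1/2}\|_F^2+\|X_UE\|_F^2$. Hence $\operatorname{tr}P+\|E\|_F^2\le Q^2$. On the missing pairs, the matrix

$$K_{UU}=C\Lambda C^\top+C\Lambda^{1/2}E^\top+E\Lambda^{1/2}C^\top+EE^\top+P$$

vanishes, which bounds the defect. Finally, $\det K'=\det P\det\Lambda$. After padding $P$ and $E$ with zeros, $K'=P+(Y\Lambda^{1/2}-E)(Y\Lambda^{1/2}-E)^\top$ on $U\cup W$, which bounds the norm. ■

**Corollary 4** *In a port system with $a=0$ and $S=\emptyset$, the ML estimate exists if and only if the only weight of defect zero is $\Lambda=0$.*

**Proof** If a nonzero weight has defect zero, Lemma 2 applied to its multiples gives $f=\infty$. Otherwise, by compactness, $\operatorname{def}(\Lambda)\ge c\|\Lambda\|$ for some $c>0$ and all weights. Lemma 3 then shows that the normalized matrices form a bounded set, so the maximum determinant is attained. ■

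### 4.2. Encoding an assignment in one parameter

**Lemma 5** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a number $\Gamma\le 2^{\operatorname{poly}(|\varphi|)}$ and integer matrices $A,B$ with $N$ columns. The entries of $A$ lie in $[-3,3]$, and each row of $B$ is zero or has a single nonzero entry, equal to $-1$. For $\lambda\in\mathbb R^N_{\ge0}$, write $t$ for its first coordinate and put $\operatorname{viol}(s,\lambda)=\|(A+sB)\lambda\|_\infty$. Then:*

*(a) If $\varphi$ is satisfiable, then $\operatorname{viol}(s,\lambda)=0$ for some $s\in[1,3/2]$ and $\lambda\in[0,2]^N$ with $t=1$.*

*(b) For all real $s$ and all $\lambda\ge0$, we have $\|\lambda\|_\infty\le2t+\Gamma\operatorname{viol}(s,\lambda)$.*

*(c) If $\varphi$ is unsatisfiable, then $\|\lambda\|_\infty\le\Gamma\operatorname{viol}(s,\lambda)$ for all real $s$ and all $\lambda\ge0$.*

The proof is in Appendix B.1. The base-3 digits of $s$ spell out the assignment.

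### 4.3. The reduction

**Theorem 6** *There is a constant $c>0$ such that approximating $LL^*$ to additive error $cnd^2$ is NP-hard. In particular,* GGM-MLE *is NP-hard. This holds on instances where the data lie in $\{-4,\dots,4\}$, the ML estimate exists, and it satisfies $|\mu|,\|K\|,\|K^{-1}\|\le2^{\operatorname{poly}(d)}$.*

The last condition ensures that rounding the ML estimate gives a solution of polynomial length.

**Proof** Start from Lemma 5, and let $L$ be a large polynomial in $|\varphi|$. To keep the likelihood bounded, add nonnegative variables $z_1,\dots,z_L$ and the equations

$$t=2z_1,\qquad z_{j-1}=2z_j\quad(2\le j\le L),\qquad z_L=0.\tag{2}$$

We continue to write $A+sB$ for the enlarged system.

*The instance.* For each variable, $W$ contains a vertex $w$ with $a_w=0$ and a *twin* $\tilde w$ with $a_{\tilde w}=1$. All blocks are singletons. The ports are a hub $o$, a port $i$ for each equation, and two ports $u_w,v_w$ for each variable. The missing pairs are $\{o,i\}$ and $\{u_w,v_w\}$. Define $C_0$ by the following table, with all other entries zero.

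| | $o$ | $i$ | $u_w$ | $v_w$ |
|---|---|---|---|---|
| column $w$ | $1$ | $A_{iw}$ | $1$ | $1$ |
| column $\tilde w$ | $0$ | $B_{iw}$ | $1$ | $-1$ |

Let $X_U$ be the identity matrix with column $o$ replaced by $-\mathbf 1$, and let $X_W=X_UC_0$. Then $X_U^{-1}=X_U$ and $X_U^{-1}\mathbf 1=-e_o$. So $C_\mu$ is $C_0$ with the hub entry of each twin replaced by $\mu$.

Finally, add $3|W|$ isolated vertices with $a_v=1$ and $X_v=(1,-1,0,\dots,0)^\top$. They satisfy $\|R_v\|^2=2+n\mu^2\ge(1+|\mu|)^2$. All data entries lie in $\{-4,\dots,4\}$, and $d=\Theta(L)$.

For a weight $\Lambda=\operatorname{diag}(\lambda,\tilde\lambda)$, the entries of $C\Lambda C^\top$ on the missing pairs are the coordinates of

$$A\lambda+\mu B\tilde\lambda\qquad\text{and}\qquad\lambda-\tilde\lambda.$$

*Lower bound.* Suppose $\varphi$ is satisfiable. Take $\mu=s$ from Lemma 5(a), multiply that solution by $2^L$, and put $z_j=2^{L-j}$ and $\tilde\lambda=\lambda$. Only the equation $z_L=0$ fails, so the defect is 1. For large $L$, Lemma 2 gives

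$$f(s)\ge\tbinom L2\log2-O(L\log L)\ge L^2/4.$$

*Upper bound.* Let $\mu$ be arbitrary, let $K$ be normalized, and put $\Lambda=K_{WW}$. At $s=\mu$, the vector $\lambda$ violates each equation by at most $D=(1+|\mu|)\operatorname{def}(\Lambda)$. From (2), $t\le2^{L+1}D$ and $z_j\le\max(t,D)$.

Lemma 5 now gives $\|\Lambda\|\le\Gamma'D$. Here we may take $\Gamma'=\Gamma+2+2^{L+2}$ for every $\varphi$, and $\Gamma'=\Gamma+2$ if $\varphi$ is unsatisfiable. Apply Lemma 3 with $Q=d$ and $\|C\|\le3d(1+|\mu|)$ to obtain

$$\|\Lambda\|\le(7d^2\Gamma')^2(1+|\mu|)^4.$$

Including the isolated vertices, we get

$$f(\mu)\le2n\log d+2|W|\log(7d^2\Gamma')-2|W|\log(1+|\mu|).\tag{3}$$

For unsatisfiable $\varphi$ this is $O(L\log(L\Gamma))$, which is at most $L^2/8$ for a suitable polynomial $L$. By (1), the two cases are separated by a gap of $nL^2/16=\Omega(nd^2)$ in $LL^*$. A solution of GGM-MLE decides between them, because its log-likelihood can be evaluated.

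*Existence.* Lemma 2 with $\Lambda=0$ gives $f(0)\ge-\operatorname{poly}(d)$. Consider the pairs $(\mu,K)$ with $K$ normalized and $\log\det K\ge f(0)-1$. By (3) and Lemma 3, they satisfy $|\mu|,\|K\|\le2^{\operatorname{poly}(d)}$. The lower bound on the determinant then gives $\|K^{-1}\|\le2^{\operatorname{poly}(d)}$. These pairs form a compact set, so the maximum is attained with the stated bounds. ■

### 4.4. Data drawn from the model

The data above satisfy exact linear relations, which samples from the model would not. The hardness does not depend on this.

**Theorem 7** *Fix $c>0$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a graph $G$, a vector $a$, a matrix $K^*\in\mathcal K_G$ with entries of magnitude at most $2^{\operatorname{poly}(d)}$, a sample size $n<d$, and a threshold $\tau$ with the following property. Let $X$ consist of $n$ independent draws from $\mathcal N(0,(K^*)^{-1})$, rounded to a sufficiently large polynomial number of bits. With probability at least $1-2^{-d}$, the ML estimate exists and*

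*(a) $LL^*>\tau+d^c$ if $\varphi$ is satisfiable;*

*(b) $LL^*<\tau-d^c$ if $\varphi$ is unsatisfiable.*

*Hence, unless NP = RP, no randomized polynomial-time algorithm finds parameters within $d^c$ of the optimal log-likelihood with probability $2/3$ on such data.*

The proof is in Appendix B.2. We plant a solution of the equations at $\mu=0$ and use it as the true parameter. A satisfying assignment gives a second solution, which overfits the sample by more than any other choice could in the unsatisfiable case.

## 5. Application: Covariance selection

Now let $a=0$. This is Dempster's original model, and $LL$ is concave in $K$.

We use port systems with $X=[\,I\;\;C\,]$ and $S=\emptyset$, giving each missing pair its own two ports. If the corresponding rows of $C$ are $g$ and $h$, the pair imposes the equation $g^\top\Lambda h=0$. We call this a *product equation*.

**Theorem 8** *For every sufficiently large $m$, there is an instance with $a=0$, $d=6m$, $n=4m$, maximum degree at most 14, and data in $\{-2,\dots,2\}$, with the following properties. The ML estimate exists, and every $K\in\mathcal K_G$ whose log-likelihood is within $2^m$ of optimal has a diagonal entry larger than $2^{2^m/12}$. In particular,* GGM-MLE *requires time $2^{\Omega(d)}$ on these instances.*

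**Proof** Take $m$ blocks of size two, with basis vectors $p_j,q_j$ and weights

$$\Lambda_j=\begin{pmatrix}t_j&y_j\\y_j&z_j\end{pmatrix}.$$

Impose the equations

$$t_1=2y_1,\qquad t_j=t_{j+1},\qquad z_j=y_{j+1}\qquad(1\le j<m),\tag{4}$$

together with $z_m=0$. These are $2m$ product equations. Their vectors $(g,h)$ are, respectively,

$$(p_1,\;p_1-2q_1),\quad(p_j+p_{j+1},\;p_j-p_{j+1}),\quad(q_j+p_{j+1},\;q_j-q_{j+1}),\quad(q_m,\;q_m).$$

In a positive semidefinite block, $z_j=0$ forces $y_j=0$. Working down from $z_m=0$, we find that the only exact solution is zero. As in Corollary 4, the normalized matrices form a bounded set. So the ML estimate exists for this graph and for each of its spanning subgraphs.

On the other hand, for any $t>0$ the blocks

$$\Lambda_j=t\,v_jv_j^\top,\qquad v_j=\big(1,\;2^{-2^{j-1}}\big)^\top,\tag{5}$$

satisfy (4), with $z_m=t\,2^{-2^m}$. For $t=2^{2^m}$ the defect is 1. By Lemma 2 and (1),

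$$LL^*\ge\frac n2\big(m2^m\log2-O(m\log m)\big).$$

If all diagonal entries of $K$ are at most $2^{2^m/12}$, Hadamard's inequality bounds its log-likelihood by $\frac n4m2^m\log2$. This falls short of $LL^*$ by more than $2^m$.

It remains to reduce the degree. Say that a vertex *touches* a block if it belongs to the block, or is a port whose row of $C$ is nonzero there. The matrix built in Lemma 2 uses only edges between vertices that touch a common block, so we may delete all other edges. A vertex of $W$ then has at most 9 neighbors. A port has at most 4 neighbors in $W$ and 10 among the ports. ■

Theorem 8 concerns estimates written in binary. The next result does not depend on how the estimate is represented. *Semidefinite feasibility* asks whether there is $\Omega\succeq0$ with $\operatorname{tr}(M_i\Omega)=\beta_i$ for all $i$, given symmetric integer matrices $M_i$ and integers $\beta_i$. To our knowledge, no polynomial-time algorithm for it is known. It is at least as hard as comparing numbers given by arithmetic circuits (Tarasov and Vyalyi, 2008).

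**Theorem 9** *For $a=0$, the problem of deciding that the ML estimate does not exist is equivalent to semidefinite feasibility under polynomial-time many-one reductions. This holds even for data in $\{-2,\dots,2\}$.*

The proof is in Appendix C.

## Appendix A. Proofs from Section 3

We use the following standard algorithms (Grötschel et al., 1988; Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $\mathcal C\subset\mathbb R^p$ be a convex body with a separation oracle, containing a given ball of radius $r$ and contained in a given ball of radius $r'$. Let $\Phi$ be concave and efficiently evaluable on $\mathcal C$, with $|\Phi|\le\beta$. In time polynomial in the input length, $p$, $\log(r'/r)$, $\beta$ and $1/\epsilon$, one can:

- deterministically maximize $\Phi$ to additive error $\epsilon$;
- estimate $\int_{\mathcal C}e^\Phi$ within a factor $1\pm\epsilon$, with failure probability at most $\epsilon$;
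- sample from the density proportional to $e^\Phi$ within total variation $\epsilon$, up to rounding the output.

**Proof of Theorem 1** Let $p$ be the number of free entries of $K$. Put

$$\kappa=\frac{n+\delta-2}2,\qquad D_\mu=I+R_\mu^\top R_\mu,\qquad\Phi_\mu(K)=\kappa\log\det K-\frac12\operatorname{tr}(KD_\mu).$$

The posterior is proportional to $e^{-\mu^2/2+\Phi_\mu(K)}$, and $\Phi_\mu$ is concave. Fix a small $\epsilon>0$.

*Dependence on $\mu$.* For any vector $v$,

$$\Big|\frac{d}{d\mu}v^\top D_\mu v\Big|=2|a^\top v|\,|\mathbf 1^\top R_\mu v|\le2\sqrt{nd}\,\|v\|\,\|R_\mu v\|\le\sqrt{nd}\;v^\top D_\mu v.$$

Hence

$$D_{\mu'}\preceq e^{\sqrt{nd}\,|\mu-\mu'|}D_\mu.\tag{6}$$

Let $Z(\mu)=\int e^{\Phi_\mu}$ and $M(\mu)=\max e^{\Phi_\mu}$, both over $\mathcal K_G$. Both decrease when $D_\mu$ increases in the semidefinite order. Multiplying $D_\mu$ by $t$ multiplies them by $t^{-(\kappa d+p)}$ and $t^{-\kappa d}$ respectively. By (6), $\log Z$ and $\log M$ are therefore $\ell$-Lipschitz, where $\ell=(\kappa d+p)\sqrt{nd}$.

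The Gaussian prior on $\mu$ now confines the MAP value of $\mu$, and all but $\epsilon$ of its posterior mass, to an interval $[-T,T]$ with $T=\operatorname{poly}(\ell,1/\epsilon)$. Cut this interval into equal cells of length $\Delta$, with midpoints $\mu_j$, where $e^{\sqrt{nd}\Delta}\le2$. Write $D_j=D_{\mu_j}$.

*Truncating $K$.* Put $\theta=4(\kappa d+p)/\epsilon$ and $\rho_j=\epsilon/\operatorname{tr}D_j$, and define

$$\mathcal C_j=\{K\in\mathcal K_G:\;K\succeq\rho_jI,\;\operatorname{tr}(KD_j)\le\theta\}.$$

Among matrices with the zero pattern of $G$, this set contains the Frobenius ball of radius $\rho_j$ about $2\rho_jI$. It lies in the ball of radius $\theta$ about zero, and $|\Phi_{\mu_j}|$ is polynomially bounded on it. So the algorithms above apply.

The maximizer of $\Phi_{\mu_j}$ lies in $\mathcal C_j$. Indeed, stationarity under scaling gives $\operatorname{tr}(KD_j)=2\kappa d$, and stationarity in the diagonal entries gives $\operatorname{tr}K^{-1}=\operatorname{tr}D_j/(2\kappa)$.

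The set $\mathcal C_j$ also has conditional posterior mass at least $1-2\epsilon$ for every $\mu$ in cell $j$. Differentiating the scaling identity for $Z$ gives $\mathbb E[\operatorname{tr}(KD_\mu)\mid\mu]=2(\kappa d+p)$. By (6) and Markov's inequality, the trace constraint fails with probability at most $\epsilon$. The shift $K\mapsto K+\rho_jI$ multiplies the density by at least $e^{-\rho_j\operatorname{tr}D_\mu/2}\ge1-\epsilon$. So the eigenvalue constraint also fails with probability at most $\epsilon$.

*The algorithms.* For MAP estimation, maximize $\Phi_{\mu_j}$ over $\mathcal C_j$ for each $j$, and return the pair of highest posterior density. The error is $O(\epsilon+(T+\ell)\Delta)$.

For sampling, estimate each $e^{-\mu_j^2/2}\int_{\mathcal C_j}e^{\Phi_{\mu_j}}$, with total failure probability at most $\epsilon$. Choose $j$ in proportion to these estimates, and draw $K$ from the corresponding density on $\mathcal C_j$.

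For $\mu$ in cell $j$ and $K\in\mathcal C_j$, inequality (6) shows that replacing $\mu$ by $\mu_j$ changes the log-density by at most $T\Delta+\theta(e^{\sqrt{nd}\Delta}-1)$. This is at most $\epsilon$ for an inverse-polynomial $\Delta$. The output is then within total variation $O(\epsilon)$ of a posterior draw with $\mu$ rounded to the grid. Since the metric is bounded by 1, taking $\epsilon$ and $\Delta$ to be small inverse polynomials gives accuracy $1/b$ in both problems. ■

## Appendix B. Proofs from Section 4

### B.1. Proof of Lemma 5

Let $\varphi$ have $m$ variables and three literals per clause. The unknowns are $t$, $x_1,\dots,x_m$, the $y_{ij}$ for distinct $i,j\in[m]$, the $z_{ij}$ for $0\le i,j\le m$, and one slack variable for each inequality below. All are nonnegative. We use the abbreviations $x_0=t$ and $y_{i0}=y_{0i}=y_{ii}=x_i$. The *linear constraints* are:

1. $x_i\le t$, and $x_i+x_j-t\le y_{ij}\le\min(x_i,x_j)$ for distinct $i,j\in[m]$.
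2. The literals of each clause sum to at least $t$, where a negated literal stands for $t-x_i$.
3. $z_{im}=y_{im}$, and $3z_{ij}=3y_{ij}+z_{i,j+1}$ for $0\le j<m$.

They imply that every unknown is at most $2t$, and that $z_{i0}=\sum_{j=0}^m3^{-j}y_{ij}$. The remaining equations are

$$z_{i0}-sx_i=0\qquad(0\le i\le m).$$

For (a), take $t=1$, a satisfying assignment $x$, the products $y_{ij}=x_ix_j$, and $s=\sum_{j=0}^m3^{-j}x_j$.

For (b), we use the quantitative Hoffman bound (Schrijver, 1986, Theorem 10.5). If a point violates a feasible integer linear system by at most $v$, it lies within $\ell_\infty$ distance $Hv$ of a solution, where $H\ge1$ is at most exponential in a polynomial of the size of the system. Put $v=\operatorname{viol}(s,\lambda)$, and let $\lambda'\ge0$ be such a solution of the linear constraints. Then

$$\|\lambda\|_\infty\le2t'+Hv\le2t+3Hv.$$

For (c), first consider an exact solution of the linear constraints with $t=1$. Put $\nu_i=x_i(1-x_i)$ and $\epsilon=\max_i|z_{i0}-z_{00}x_i|$. For distinct $i,j\in[m]$,

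$$y_{ij}-x_ix_j=y_{ij}(1-x_i)-x_i(x_j-y_{ij}),$$

and both terms on the right lie in $[0,\nu_i]$. The same argument applies with $x_i$ and $x_j$ exchanged, so $|y_{ij}-x_ix_j|\le\min(\nu_i,\nu_j)$. Now

$$z_{i0}-z_{00}x_i=\sum_{j=1}^m3^{-j}(y_{ij}-x_ix_j).$$

The term $j=i$ equals $3^{-i}\nu_i$, and the later terms total at most half of this in absolute value. Hence

$$\tfrac12\,3^{-i}\nu_i\le\epsilon+\sum_{1\le j<i}3^{-j}\nu_j.$$

By induction $\sum_{j\le i}3^{-j}\nu_j\le(3^i-1)\epsilon$, so $\nu_i\le9^m\epsilon$.

If $\epsilon<9^{-m-1}$, then no $x_i$ lies in $[1/3,2/3]$. Every clause has a literal of value at least $1/3$, so rounding $x$ satisfies $\varphi$. Thus, when $\varphi$ is unsatisfiable, every solution of the linear constraints obeys

$$\max_i|z_{i0}t-z_{00}x_i|\ge9^{-m-1}t^2.\tag{7}$$

Now take any $\lambda\ge0$ with $\|\lambda\|_\infty=1$, and define $v$ and $\lambda'$ as before. Suppose $Hv\le1/2$. Then $t'\ge1/4$. At $\lambda$,

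$$|z_{i0}t-z_{00}x_i|=|(z_{i0}-sx_i)t-(z_{00}-st)x_i|\le2v.$$

Passing to $\lambda'$ changes this quantity by at most $5Hv$. So (7) gives $7Hv\ge9^{-m-1}/16$. This bound also holds when $Hv>1/2$. Both (b) and (c) follow with $\Gamma=112\cdot9^{m+1}H$. ■

### B.2. Proof of Theorem 7

We use a parameter $\gamma=2^{-L}$. The dimension $d$ does not depend on $L$, and we choose $L$ last, as a large polynomial in $d$. We write $x\lesssim y$ if $x\le2^{\operatorname{poly}(d)}y$, with a polynomial that does not depend on $\gamma$, $\mu$ or $K$.

**The model.** Add one variable $\pi$ and one equation to the system of Lemma 5:

$$A'=\begin{pmatrix}A&-A\mathbf 1\\0&0\end{pmatrix},\qquad B'=\begin{pmatrix}B&0\\0&1\end{pmatrix}.$$

Then $A'\mathbf 1=0$, and the new equation reads $s\pi=0$.

All blocks are singletons. The set $W$ contains:

- a *main* vertex $w$ and a twin $\tilde w$ for each of the $N+1$ variables;
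- one *correcting* vertex $\omega$;
- $J=8N+14$ *reward* vertices.

There are also $k=3|W|$ isolated vertices. We set $a=1$ on the twins and the isolated vertices, and $a=0$ elsewhere.

The *left* ports are a hub $o$, a port $q$, and the ports $u_w$. The *right* ports are a port $i$ for each equation, a port $r$, the ports $v_w$, and a set $F$ of $|W|+1$ further ports. The missing pairs are $\{o,i\}$, $\{o,r\}$, $\{u_w,v_w\}$, and $\{q,v\}$ for $v\in F$. Each right port lies in exactly one missing pair.

Define a matrix $C^*$ with columns $c_w$ as follows. The column $c_\omega$ is the indicator of the left ports. The other columns are given by the table, with all remaining entries zero.

| | $o$ | $i$ | $r$ | $u_w$ | $v_w$ | $q$ |
|---|---|---|---|---|---|---|
| main $w$ | $\gamma$ | $A'_{iw}$ | $-J\gamma$ if $w=\pi$ | $1$ | $1$ | $1$ |
| twin $\tilde w$ | $0$ | $B'_{iw}$ | $-1$ if $w=t$ | $1$ | $-1$ | $0$ |
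| reward | $1$ | $0$ | $1$ | $0$ | $0$ | $1$ |

Put $\epsilon_w=\gamma$ for reward vertices and $\epsilon_w=\gamma^2$ for the rest of $W$. Let $n=|U|$, and let the $n\times n$ matrix $Z$ and the vectors $\xi_v$ have independent standard Gaussian entries. The data are

$$X_U=Z,\qquad X_w=Zc_w+\epsilon_w\xi_w\quad(w\in W),\qquad X_v=\gamma\xi_v\quad(v\in S).$$

The rows of $X$ are independent centered Gaussians. Their precision matrix $K^*$ equals $\Lambda^*=\operatorname{diag}(\epsilon_w^{-2})$ on $W$ and $I+C^*\Lambda^*C^{*\top}$ on $U$. Its entry at $\{o,i\}$ is $\gamma^{-3}(A'\mathbf 1)_i=0$. Its entry at $\{o,r\}$ is $J\gamma^{-2}-J\gamma^{-2}=0$, and at $\{u_w,v_w\}$ it is $\gamma^{-4}-\gamma^{-4}=0$. The rows $F$ of $C^*$ vanish. So $K^*\in\mathcal K_G$.

**A good event.** Put $h=Z^{-1}\mathbf 1$ and $g_w=Z^{-1}\xi_w$. Let $H$ be the square matrix formed by the rows $F$ of the columns $h$ and $(g_w)_{w\in W}$. We claim that with probability at least $1-2^{-d}$, all of

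$$\|Z\|,\quad\|Z^{-1}\|,\quad\|\xi_v\|,\quad|h_u|^{-1},\quad\|H^{-1}\|,\quad|(\xi_v)_1-(\xi_v)_2|^{-1}\tag{8}$$

are $\lesssim1$.

Gaussian tails bound the entries of $Z$ and the $\xi_v$. It then suffices to bound from below $|\det Z|$, the entries of $\operatorname{adj}(Z)\mathbf 1$, the quantity $(\det Z)^{|F|}\det H$, and the differences in (8), all in absolute value. Each is a nonzero integer polynomial of degree at most $d^2$ in independent Gaussians.

Such a polynomial $P$ has $L^2$ norm at least 1, as one sees by pairing it with the Hermite polynomial of a top-degree monomial. The inequality of Carbery and Wright (2001) then gives $\Pr(|P|\le\alpha)\le O(d^2\alpha^{1/d^2})$. A union bound proves the claim.

Rounding the data to at least $3L$ bits after the binary point amounts to perturbing $Z$ and the $\xi_v$ by $\lesssim\gamma$. This preserves (8) when $L$ is large. The rest of the proof uses only (8).

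**The equations.** Column $w$ of $C_\mu$ is $c_w-\mu a_wh+\epsilon_wg_w$. Put

$$s=-\mu h_o/\gamma,\qquad\sigma=1+|\mu|/\gamma,$$

so that $|s|\lesssim\sigma$. For a weight $\Lambda$, let $\lambda$ and $\tilde\lambda$ be its entries on the main vertices and the twins. Let $T_0$ be its total on the main vertices and $\omega$, let $T_1$ be its total on the twins, and let $T_2$ be its total on the reward vertices. For each missing pair,

$$\big|(C\Lambda C^\top)_{uv}-\mu^2h_uh_vT_1-\psi_{uv}\big|\lesssim\gamma^2T_0+\gamma^2(1+|\mu|)T_1+\gamma T_2.\tag{9}$$

The right side accounts for the terms involving the $g_w$. Reading off the table,

$$\begin{aligned}\psi_{oi}&=\gamma(A'\lambda+sB'\tilde\lambda)_i,&\psi_{or}&=T_2-J\gamma^2\lambda_\pi-\gamma s\tilde\lambda_t,\\ \psi_{u_wv_w}&=\lambda_w-\big(1-\mu(h_{u_w}-h_{v_w})\big)\tilde\lambda_w,&\psi_{qv}&=0.\end{aligned}$$

**A bound for every formula.** Fix $\mu$ and a normalized $K$. Put $\Lambda=K_{WW}$ and $T=1+\operatorname{tr}\Lambda$. By Lemma 3, $\operatorname{def}(\Lambda)\lesssim\sigma\sqrt T$.

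The vector $((C\Lambda C^\top)_{qv})_{v\in F}$ is a linear combination of the columns of $H$, and the coefficient of column $g_w$ is $\epsilon_w\Lambda_{ww}C_{qw}$. By (8), each coefficient is $\lesssim\sigma\sqrt T$ in absolute value. When $a_w=0$ we have $C_{qw}\ge1/2$. Therefore

$$\gamma^2T_0+\gamma T_2\lesssim\sigma\sqrt T.\tag{10}$$

Let $D=\sigma\sqrt T+\gamma^2(1+|\mu|)T_1$. Applying (9) to a pair $\{q,v\}$ gives $\mu^2T_1\lesssim D$. Applying it to the other pairs then gives $|\psi_{uv}|\lesssim D$ throughout. In particular,

$$|\lambda_w-\tilde\lambda_w|\lesssim D+|\mu|T_1.\tag{11}$$

Since $|\mu|T_1\lesssim\sqrt{T_1D}$, summing (11) gives $T_1\lesssim T_0+D$. Thus

$$(1+|\mu|)T_1\le(2+\mu^2)T_1\lesssim T_0+D.$$

With (10), this shows $D\lesssim\sigma\sqrt T+\gamma^2D$, and hence $D\lesssim\sigma\sqrt T$ for large $L$. Adding the bounds on $T_0$, $T_1$ and $T_2$ gives $T\lesssim\gamma^{-2}\sigma\sqrt T$. We conclude that

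$$T\lesssim\sigma^2\gamma^{-4},\qquad D\lesssim\sigma^2\gamma^{-2}.\tag{12}$$

By (8), each isolated vertex has $\|R_v\|\gtrsim\gamma\sigma$. Together these vertices contribute a factor $\lesssim(\gamma\sigma)^{-2k}$ to $\det K$. Since $k=3|W|$, Lemma 3 and (12) show that $f(\mu)\to-\infty$ as $|\mu|\to\infty$. They also bound the normalized matrices uniformly for bounded $\mu$. So the ML estimate exists.

**Unsatisfiable formulas.** By (11) and (12), $\|\lambda-\tilde\lambda\|_\infty\lesssim\sigma^3\gamma^{-3}$. The bound on $\psi_{oi}$ then gives

$$\|(A'+sB')\lambda\|_\infty\lesssim\sigma^4\gamma^{-3}.$$

The last row says that $|s|\lambda_\pi\lesssim\sigma^4\gamma^{-3}$. The other rows, with Lemma 5(c), give $\lambda_t\lesssim\lambda_\pi+\sigma^4\gamma^{-3}$. It follows that $|s|\tilde\lambda_t\lesssim\sigma^5\gamma^{-3}$. The bound on $\psi_{or}$ now yields

$$T_2\lesssim D+\gamma^2T+\gamma|s|\tilde\lambda_t\lesssim\sigma^5\gamma^{-2}.$$

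Use this bound for the $J$ reward vertices, and (12) for the other $2N+3=(J-2)/4$ vertices of $W$. By Lemma 3,

$$\det K\lesssim(\sigma^5\gamma^{-2})^J(\sigma^2\gamma^{-4})^{(J-2)/4}(\gamma\sigma)^{-2k}\le\gamma^{-(3J+2k-2)}.$$

Hence

$$\sup_\mu f(\mu)\le(3J+2k-2)L\log2+\operatorname{poly}(d).\tag{13}$$

**Satisfiable formulas.** Take $s\in[1,3/2]$ from Lemma 5(a), and set $\mu=-\gamma s/h_o$, so $|\mu|\lesssim\gamma$. Define a weight $\Lambda$ as follows.

- Let $\lambda$ be $\gamma^{-4}$ times the solution from Lemma 5(a), with $\lambda_\pi=0$.
- Choose $\tilde\lambda\ge0$ so that every $\psi_{u_wv_w}$ is zero. Then $\|\lambda-\tilde\lambda\|_\infty\lesssim\gamma^{-3}$, so $|\psi_{oi}|\lesssim\gamma^{-2}$.
- Give each reward vertex the weight $\gamma s\tilde\lambda_t/J\gtrsim\gamma^{-3}$, so that $\psi_{or}=0$.
- Give $\omega$ the weight zero.

Here $T_0,T_1\lesssim\gamma^{-4}$ and $T_2\lesssim\gamma^{-3}$. By (9), $\operatorname{def}(\Lambda)\lesssim\gamma^{-2}$.

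The correcting vertex removes this defect. Define a vector $E$ on the ports by $E_v=(C\Lambda C^\top)_{uv}$ for each right port $v$ with missing pair $\{u,v\}$, and $E_u=0$ on the left ports. Padding with zeros, put $y=e_\omega-c_\omega+\gamma^4E$. The matrix $\gamma^{-4}yy^\top$ has entry $-E_v$ at $\{u,v\}$. So the matrix $K$ that equals

$$Y\Lambda Y^\top+\gamma^{-4}yy^\top+I\quad\text{on }U\cup W,\qquad\gamma^{-2}I\quad\text{on }S,$$

lies in $\mathcal K_G$.

We have $RY=0$ and $\|Ry\|=\|\gamma^2\xi_\omega+\gamma^4ZE\|\lesssim\gamma^2$. Also $\|R\|_F\lesssim1$, and $\|R_v\|\lesssim\gamma$ on $S$. Hence $\operatorname{tr}(KR^\top R)\lesssim1$. Moreover,

$$\det K\ge\gamma^{-2k}\det(I+\Lambda)\gtrsim\gamma^{-(3J+2k)}.$$

After rescaling $K$,

$$f(\mu)\ge(3J+2k)L\log2-\operatorname{poly}(d).\tag{14}$$

**Conclusion.** Let $\tau$ be an integer within 1 of the value of (1) at $f=(3J+2k-1)L\log2$. For a large enough polynomial $L$, the bounds (13) and (14) give (a) and (b).

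Rounded Gaussian data can be generated in polynomial time with negligible error in total variation. An algorithm as in the theorem would therefore decide 3-SAT with bounded error, by comparing the log-likelihood of its output with $\tau-1/2$. This gives NP $\subseteq$ BPP, and hence NP = RP. ■

## Appendix C. Proofs from Section 5

**Proof of Theorem 9** Suppose there is a matrix $K\succeq0$ with the zero pattern of $G$, $\operatorname{tr}K=1$ and $\operatorname{tr}(KX^\top X)=0$. Then the likelihood is unbounded along $I+tK$. If there is no such matrix, the normalized matrices form a bounded set and the estimate exists. So non-existence is an instance of semidefinite feasibility.

For the converse, take an instance $(M_i,\beta_i)$. Porkolab and Khachiyan (1997) show that a feasible instance has a solution of at most doubly exponential norm. Thus, for some $m$ polynomial in the input length, a feasible instance has a solution with $1+\operatorname{tr}\Omega\le2^{2^m}$.

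Use the blocks $\Omega,\Lambda_1,\dots,\Lambda_m$. Impose (4) together with

$$\operatorname{tr}(M_i\Omega)=\beta_iz_m\quad\text{for all }i,\qquad t_1=\operatorname{tr}\Omega+z_m.$$

Consider a positive semidefinite solution of this homogeneous system. If $z_m=0$, then every $\Lambda_j$ vanishes, as in Theorem 8, and so does $\Omega$. So a nonzero solution has $z_m>0$, and $\Omega/z_m$ solves the original instance.

In the other direction, take a solution $\Omega$ of the original instance with $t=1+\operatorname{tr}\Omega\le2^{2^m}$. The blocks (5) have $z_m\le1$, and raising $z_m$ to 1 gives a nonzero solution of the homogeneous system.

It remains to express the system by product equations with small entries. For each pair of indices $p\le q$ in a common block, add a block of size one with weight $\sigma_{pq}$ and basis vector $e'$. Impose

$$\sigma_{pq}=(e_p+e_q)^\top\Lambda(e_p+e_q),$$

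which is the product equation with $g=e_p+e_q+e'$ and $h=e_p+e_q-e'$. Since $8\Lambda_{pq}=4\sigma_{pq}-\sigma_{pp}-\sigma_{qq}$, every equation of the system becomes an integer linear equation in these scalars.

Next add further scalars constrained to equal $2\sigma_{pq},4\sigma_{pq},\dots$, each twice the one before. Expanding the coefficients in binary, we may assume that they all lie in $\{-2,\dots,2\}$. An equation among scalars is a product equation: take $h$ to be its coefficient vector and $g$ the indicator of its support.

The added scalars are nonnegative linear functions of the original blocks. So the resulting port system has a nonzero weight of defect zero exactly when the original instance is feasible. Corollary 4 completes the proof. ■
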